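\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ET}{\mathbb{E}T_{hit}}

\begin{document}

\begin{center}
{\bf\LARGE The Optimal Cost of Maximizing a Smooth Graph Function with Jumps and Approximate Coherence\par}
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how quickly a local algorithm can reach the maximum of a $k$-smooth function $f$, meaning a combination of the first $k$ Laplacian eigenvectors, on an unknown connected graph of bounded degree. The algorithm may crawl along edges or jump to a uniformly random node. It observes $f$ and the local cumulative coherence up to worst-case errors of a fixed, arbitrarily small size. Suppose the graph has at most $n$ nodes and $f_{\max}\ge\sqrt{\Delta}\,\|f\|_2$, where $f$ may take both signs. For fixed $k\ge3$, a fixed degree bound $d\ge7$, and $\Delta$ between $1/n$ and a small constant, the optimal worst-case expected hitting time is
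\[
\Theta\Big(\min\big\{(n/\Delta)^{2/3},\ (n^3/\Delta)^{1/4}\big\}\Big).
\]
This is $\Theta(n^{2/3})$ for constant $\Delta$. The upper bound is attained by a reversible walk whose moves ignore $f$, with no assumption on eigengaps, expansion or diameter. The lower bound applies to all adaptive algorithms. If either the jumps or the coherence values are withdrawn, the optimal time becomes $\Theta(n)$.
\end{abstract}

\section{Introduction}

A large network often has to be explored one node at a time. If a function on its nodes is arbitrary, then locating the maximum requires visiting a constant fraction of them. Signals on networks are commonly modeled as band-limited, and one may hope that this kind of smoothness makes the search cheaper.

Pydi, Jog and Loh~\cite{PJL} proposed random walks for this purpose. Their Laplacian walk is steered by the \emph{local cumulative coherence} $\psi(x)$, the norm of row $x$ in the matrix of the first $k$ Laplacian eigenvectors. For a positive $k$-smooth function on a graph with $n$ nodes and diameter $r$, they bound the expected time to reach the maximum by $k^r/(\delta_f^{r-1}\Delta_f)$, where $\Delta_f=f_{\max}^2/\|f\|_2^2$ and $\delta_f=f_{\min}^2/\|f\|_2^2\le1/n$. They ask whether lower bounds can be proved against every local algorithm, what random jumps would contribute, and whether a wider field of view would help.

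We answer these questions for graphs of bounded degree, when the observed values have finite accuracy. For functions with $\Delta_f\ge\Delta$, the governing quantity is
\begin{equation}\label{eq:Q}
Q(n,\Delta)=\min\big\{(n/\Delta)^{2/3},\ (n^3/\Delta)^{1/4}\big\}.
\end{equation}
The first term is the smaller one when $\Delta\ge n^{-1/5}$, and $Q=o(n)$ as soon as $n\Delta\to\infty$. Fix $k\ge3$, a degree bound $d\ge7$ and an accuracy $0<\epsilon\le1/2$, and let $1/n\le\Delta\le\Delta_0$ for a small absolute constant $\Delta_0$. We show that the optimal worst-case expected hitting times, over functions that may take both signs, are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & without coherence & with coherence\\ \hline
crawling only & $\Theta(n)$ & $\Theta(n)$\\
crawling and jumping & $\Theta(n)$ & $\Theta(Q(n,\Delta))$
\end{tabular}
\end{center}
In this model, no refinement of the walks of~\cite{PJL} that stays on the edges can beat exhaustive search by more than a constant factor. Coherence and jumps together do better, and $Q$ is the limit of the improvement.

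The upper bound comes from an inequality that holds on every connected graph of bounded degree: a peak of $\psi$ cannot be isolated. A single low eigenvector can vanish outside a bounded set of nodes. The sum of squares $\psi^2$, however, must stay large enough around a peak of height $\Delta$ to collect the jumps landing on about $n/Q$ nodes. For the lower bounds we attach a small gadget to a large graph at a random node, in such a way that only $O(n/Q)$ nodes show any trace of it. The two terms of~\eqref{eq:Q} require different gadgets.

Section~\ref{SecBackground} sets up the model and reviews earlier work. Section~\ref{SecAlgorithm} describes the walk. Section~\ref{SecTheory} proves the upper and lower bounds, and Section~\ref{SecDiscussion} discusses their scope.

\paragraph{Notation:} We use $\|\cdot\|$ for the Euclidean and operator norms, and $a_+=\max\{a,0\}$. The indicators of a node $x$ and a set $S$ are $\delta_x$ and $\one_S$. The set $S^+$ consists of $S$ and all its neighbors. Products of functions are pointwise. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

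\section{Background and Problem Setup}
\label{SecBackground}

Let $G=(V,E)$ be a connected, unweighted, undirected graph with degrees at most $d$. Its Laplacian $L$ has quadratic form $\cE(a)=\sum_{xy\in E}(a(x)-a(y))^2$, eigenvalues $0=\lambda_1<\lambda_2\le\dots\le2d$, and orthonormal eigenvectors $u_1,u_2,\dots$.

\subsection{Smooth Graph Functions}

Let $P$ be the orthogonal projection onto the span of $u_1,\dots,u_k$. As in~\cite{PJL}, a function is \emph{$k$-smooth} if $Pf=f$, and the local cumulative coherence of order $k$ is $\psi(x)=\|P\delta_x\|$. Thus
\begin{equation}\label{eq:basic}
\psi(x)^2=\sum_{i\le k}u_i(x)^2\ge\frac1{|V|},\qquad \sum_x\psi(x)^2=k,\qquad |f(x)|\le\psi(x)\|f\|\quad\text{if }Pf=f.
\end{equation}

\begin{definition}
Given $k$ and $d$, the class $\cI(n,\Delta)$ consists of all pairs $(G,f)$ in which $G$ is connected, has at most $n$ nodes and has degrees at most $d$, and $f$ is a nonzero $k$-smooth function with $f_{\max}\ge\sqrt\Delta\,\|f\|$.
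\end{definition}

For $S\subseteq V$, let $\mu(S)$ be the minimum of the Rayleigh quotient $\cE(a)/\|a\|^2$ over nonzero $a$ supported in $S$, with $\mu(\emptyset)=\infty$. There is a nonnegative unit minimizer, called a \emph{ground state}. It is unique and positive on $S$ if $S$ induces a connected subgraph. We use two consequences of the Courant--Fischer theorem. Adding edges does not decrease any eigenvalue. If $k$ nonzero functions have disjoint, pairwise nonadjacent supports, then one of them has Rayleigh quotient at least $\lambda_k$.

\subsection{Local Search Algorithms}

An algorithm is told $|V|$ and visits one node per step. A \emph{jump} visits a uniformly random node. A \emph{crawl} visits a chosen neighbor of any previously visited node. The first step is a jump, and a \emph{crawling algorithm} makes no other jumps. A visit to $x$ reveals the names and degrees of $x$ and its neighbors, together with the values of two functions $w$ and $\tilde f$ at these nodes. Memory, randomness and computation are unrestricted. We write $T_{hit}$ for the first step at which a maximizer of $f$ is visited.

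\begin{definition}
The \emph{reports} $w$ and $\tilde f$ are \emph{$\epsilon$-accurate} if, at every node $x$,
\[
|w(x)-\psi(x)^2|\le\epsilon\,\psi(x)^2\qquad\text{and}\qquad|\tilde f(x)-f(x)|\le\epsilon\,\|f\|/\sqrt{|V|}.
\]
\end{definition}

The reports are fixed before the algorithm starts, and the worst case is taken over them as well. Finite accuracy is natural here, because the scalable methods for obtaining $\psi$ that are suggested in~\cite{PJL}, such as that of Puy et al.~\cite{Puy}, return estimates.

Several lines of earlier work are relevant. The jump-and-crawl model is due to Brautbar and Kearns~\cite{BK}. Borgs et al.~\cite{BBCT} determined, up to logarithmic factors, the cost of finding nodes of high PageRank in such a model. PageRank is defined through a walk with jumps, whereas nothing in the definition of $\psi$ says that a walk can find its peaks. The query complexity of local search~\cite{Ald,Aar,BCR} concerns a \emph{local} optimum of an arbitrary function on a \emph{known} graph. On a known graph our problem degenerates, since $k$ well-chosen exact samples determine a $k$-smooth function (see~\cite{Puy}). The closest work remains~\cite{PJL}. We know of no earlier sublinear guarantee for all of $\cI(n,\Delta)$, and of no earlier lower bound for algorithms that observe the coherence.

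\subsection{Walks on Weighted Networks}

In a finite connected network with conductances $c_{xy}$, the associated walk leaves a node along an edge chosen in proportion to its conductance. By the commute time identity and Dirichlet's principle~\cite[Chapter 2]{LP}, its expected time to go from $a$ to $b$ is at most
\begin{equation}\label{eq:commute}
\frac{2\sum_{xy}c_{xy}}{\min\big\{\sum_{xy}c_{xy}(g(x)-g(y))^2:\ g(a)=0,\ g(b)=1\big\}},
\end{equation}
where the sums run over unordered edges.

\section{Algorithm}
\label{SecAlgorithm}

Our walk weights each edge by the reported squared coherence of its endpoints, and gives the jump a fixed weight. It therefore jumps often where $\psi$ is near its minimum possible value and rarely where $\psi$ is large. This reversible way of adding jumps is taken from Avrachenkov, Ribeiro and Towsley~\cite{ART}.

\begin{algorithm}[h!]
\caption{\texttt{Coherence walk with jumps}}\label{alg}
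\textbf{Require:} the number of nodes $|V|$, local access to the reports, and a number of steps $T$.
\begin{enumerate}
\item Jump to a uniformly random node $x$.
\item Repeat $T-1$ times:
\begin{itemize}
\item Put $c_{xy}=w(x)+w(y)$ for each neighbor $y$ of $x$, and $c_x=1/|V|+\sum_{y\sim x}c_{xy}$.
\item Move to the neighbor $y$ with probability $c_{xy}/c_x$. With the remaining probability, jump.
\end{itemize}
\item Return the visited node with the largest reported function value.
\end{enumerate}
\end{algorithm}

The trajectory does not depend on $f$. The algorithm does not need to know $\Delta$.

\section{Theoretical Analysis}
\label{SecTheory}

We first bound the hitting time of Algorithm~\ref{alg}. We then develop a common framework for the lower bounds, apply it to two gadgets, and combine the results in Theorem~\ref{thm:main}.

\subsection{Coherence Walk}

In this subsection $n=|V|$, and $c,C$ are absolute constants. Define
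\[
\cD(g)=\sum_{xy\in E}\big(\psi(x)^2+\psi(y)^2\big)\big(g(x)-g(y)\big)^2 .
\]
In view of~\eqref{eq:commute}, we need a lower bound on $\cD(g)+\|g\|^2/n$ for functions $g$ that equal $1$ at a node of high coherence. If this quantity is small, we construct a nonnegative function with small support that is nearly harmonic. We then show that such a function forces $\lambda_k$ to be too small.

The first lemma is a variant of the IMS localization formula~\cite{CFKS}.

\begin{lemma}[Localization]\label{lem:loc}
Let $\alpha:V\to[0,1]$. Then
\begin{equation}\label{eq:ims}
\sum_{i\le k}\big|\cE(\alpha u_i)-\lambda_i\|\alpha u_i\|^2\big|\le\tfrac12\cD(\alpha).
\end{equation}
Moreover, if $Z\subseteq V$ and $\sigma\le\mu(\supp\alpha\setminus Z)$, then
\begin{equation}\label{eq:loc}
\sum_{i\le k}(\sigma-\lambda_i)_+\|\alpha\one_{V\setminus Z}u_i\|^2\le2\cD(\alpha)+3d\sum_{x\in Z}\psi(x)^2 .
\end{equation}
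\end{lemma}

\begin{proof}
Put $M_i=L-\lambda_i$ and $a_i=\alpha u_i$. The eigenvalue equation gives
\[
(M_ia_i)(x)=\sum_{y\sim x}(\alpha(x)-\alpha(y))u_i(y),\qquad
\langle a_i,M_ia_i\rangle=\sum_{xy\in E}u_i(x)u_i(y)(\alpha(x)-\alpha(y))^2 .
\]
The second identity implies~\eqref{eq:ims}. The first, with Cauchy--Schwarz, gives $\sum_{i\le k}\|M_ia_i\|^2\le d\,\cD(\alpha)$. Let $z_i=\one_Za_i$. Since $a_i-z_i$ is supported in $\supp\alpha\setminus Z$ and $\|M_i\|\le2d$,
\[
(\sigma-\lambda_i)\|a_i-z_i\|^2\le\langle a_i-z_i,M_i(a_i-z_i)\rangle
\le|\langle a_i,M_ia_i\rangle|+\frac1d\|M_ia_i\|^2+3d\|z_i\|^2 .
\]
The right side is nonnegative, and summing over $i\le k$ proves~\eqref{eq:loc}.
\end{proof}

The next two proofs cut the range of a function into bands to obtain disjointly supported test functions, a device used for the improved Cheeger inequality~\cite{KLLOT}.

\begin{lemma}[A nearly harmonic function]\label{lem:flux}
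Let $g:V\to\mathbb R$ satisfy $g(v)=1$. Put $\kappa=\cD(g)+\|g\|^2/n$ and $m=8d^2n\kappa$, and suppose $m<n$. Then there is a function $h\ge0$, supported on at most $m$ nodes, with
\[
\max h\ge\min\{\psi(v),m^{-1/2}\}\qquad\text{and}\qquad\|Lh\|_1\le86\,km/\sqrt n .
\]
\end{lemma}

\begin{proof}
Put $\eta=1/(20k)$ and $D=\kappa/\eta^2$. Let $Z$ be the set of endpoints of edges along which $g$ changes by at least $\eta$. Then $\sum_{x\in Z}\psi(x)^2\le D$. For $1\le j\le k$, let
\[
\tau_j=\tfrac12+5j\eta\in(\tfrac12,\tfrac34],\qquad W_j=\{x\notin Z:\ |g(x)-\tau_j|<2\eta\}.
\]
The sets $W_j$ are disjoint and pairwise nonadjacent, so $\mu(W_j)\ge\lambda_k$ for some $j$. Fix this $j$, and put $\tau=\tau_j$, $S=\{g>\tau\}$ and $B=S^+$. We have $|S|\le4\|g\|^2\le4n\kappa$, and hence $|B^+|\le(1+d^2)|S|\le m$. Define
\[
\alpha=\min\{1,(g-\tau)_+/\eta\},\qquad\beta=\min\{1,(2\eta-|g-\tau|)_+/\eta\}.
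\]
Then $\cD(\alpha),\cD(\beta)\le D$, $\alpha(v)=1$, $\supp\alpha=S$, and $\supp\beta\setminus Z=W_j$. Every $x\in B\setminus Z$ has $g(x)>\tau-\eta$, so
\begin{equation}\label{eq:cover}
\one_B\le\alpha^2+\beta^2\one_{V\setminus Z}+\one_Z .
\end{equation}
Let $\sigma=\min\{\mu(B),\lambda_k\}$. We find $h\ge0$ supported in $B$ whose residual $\rho=(L-\sigma)h$ satisfies $\|\rho\|^2\le36d^2D$.

\emph{Case 1: $\sigma=\mu(B)$.} Let $h$ be a ground state of $B$, so that $\max h\ge m^{-1/2}$. Apply~\eqref{eq:loc} to $(\alpha,\emptyset)$ and to $(\beta,Z)$. With~\eqref{eq:cover}, this gives
\[
\sum_{i\le k}(\sigma-\lambda_i)_+\|\one_Bu_i\|^2\le2D+(2+3d)D+2dD\le9dD .
\]
For $i>k$ we have $(\sigma-\lambda_i)_+=0$. Also $\langle h,u_i\rangle^2\le\|\one_Bu_i\|^2$ and $\sum_i(\lambda_i-\sigma)\langle h,u_i\rangle^2=0$. Therefore
\[
\|\rho\|^2\le2d\sum_i|\lambda_i-\sigma|\langle h,u_i\rangle^2=4d\sum_i(\sigma-\lambda_i)_+\langle h,u_i\rangle^2\le36d^2D .
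\]

\emph{Case 2: $\sigma=\lambda_k<\mu(B)$.} Let $h=\alpha\psi$, so that $h(v)=\psi(v)$. The triangle inequality in $\mathbb R^k$ and~\eqref{eq:ims} give
\[
\cE(h)\le\sum_{i\le k}\cE(\alpha u_i)\le\sigma\|h\|^2+D/2 .
\]
The principal submatrix $M$ of $L-\sigma$ on $B$ has its spectrum in $[0,2d]$. Since $h$ is supported in $S$, the residual is supported in $B$ and equals $Mh$ there. Hence $\|\rho\|^2\le2d\langle h,Mh\rangle\le dD$.

In both cases $\rho$ is supported in $B^+$. The entries of $Lh$ sum to zero and $h\ge0$, so
\begin{equation}\label{eq:l1}
\sigma\|h\|_1=-\sum_x\rho(x)\le\|\rho\|_1\le6d\sqrt{mD}\le43\,km/\sqrt n .
\end{equation}
The lemma follows from $\|Lh\|_1\le\sigma\|h\|_1+\|\rho\|_1$.
\end{proof}

\begin{lemma}[Height of a nearly harmonic function]\label{lem:height}
Suppose $\psi(v)^2\ge\Delta>0$ for some node $v$. Let $h\ge0$ be nonzero and supported on at most $m<n$ nodes, and put $F=\|Lh\|_1/2$. Then $\max h\le F\min\{m,\,64k/\Delta\}$.
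\end{lemma}

\begin{proof}
For every $s$,
\begin{equation}\label{eq:flow}
\sum_{x\sim y:\ h(x)>s\ge h(y)}(h(x)-h(y))=\sum_{x:\ h(x)>s}(Lh)(x)\le F .
\end{equation}
In particular, $h$ changes by at most $F$ along each edge. A path of at most $m$ edges joins a maximizer of $h$ to a zero of $h$, so $\max h\le mF$.

For the other bound we may assume $n>m>64k/\Delta$. We first show that
\begin{equation}\label{eq:lamk}
\lambda_k\ge\Delta^2/16\qquad\text{whenever }n\ge4/\Delta,
\end{equation}
an estimate of the type proved by Lyons and Oveis Gharan~\cite{LO}. The unit vector $b=P\delta_v/\psi(v)$ has $b(v)\ge\sqrt\Delta$, and it exceeds $\sqrt\Delta/2$ at fewer than $4/\Delta$ nodes. So it drops by at least $\sqrt\Delta/2$ along a path of at most $4/\Delta$ edges. Cauchy--Schwarz gives $\lambda_k\ge\cE(b)\ge\Delta^2/16$.

Let $a=\max h/(4k)$. If $a<F$ we are done, so assume $a\ge F$. For $1\le j\le k$, put $s_j=(4j-2)a$ and $t_j=(a-|h-s_j|)_+$. These functions have disjoint, pairwise nonadjacent supports. Integrating~\eqref{eq:flow} over $s\in(s_j-a,s_j+a)$ shows that $\cE(t_j)\le2aF$. Every interval $(s,s+F]\subseteq[0,\max h]$ contains a value of $h$. Hence $t_j\ge a/2$ on at least $\lfloor a/F\rfloor\ge a/(2F)$ nodes, and $\|t_j\|^2\ge a^3/(8F)$. It follows that $\lambda_k\le16F^2/a^2$. By~\eqref{eq:lamk}, $a\le16F/\Delta$, as required.
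\end{proof}

\begin{theorem}[Capacity of a node of high coherence]\label{thm:cap}
Let $G$ be a connected graph with $n$ nodes and degrees at most $d$. If $\psi(v)^2\ge\Delta>0$ and $g(v)=1$, then
\[
\cD(g)+\frac{\|g\|^2}{n}\ge\frac{c}{d^2k^{4/3}\,Q(n,\Delta)} .
\]
\end{theorem}

\begin{proof}
Define $\kappa$ and $m$ as in Lemma~\ref{lem:flux}. If $m\ge n$, then $\kappa\ge1/(8d^2)$, which suffices because $Q\ge1$. Otherwise, Lemmas~\ref{lem:flux} and~\ref{lem:height} give, with $K=43\cdot64\,k^2$,
\[
\min\{\sqrt\Delta,\,m^{-1/2}\}\le\frac{Km}{\sqrt n}\min\{m,\,1/\Delta\}.
\]
If $m\le1/\Delta$, this says that $m^4\ge\Delta n/K^2$, and then $m^3\ge\Delta m^4\ge\Delta^2n/K^2$. If $m>1/\Delta$, it says that $m^3\ge\Delta^2n/K^2$, and then $m^4\ge m^3/\Delta\ge\Delta n/K^2$. In either case,
\[
8d^2n\kappa=m\ge K^{-2/3}\max\{(\Delta^2n)^{1/3},(\Delta n)^{1/4}\}=K^{-2/3}\,n/Q(n,\Delta).\qedhere
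\]
\end{proof}

\begin{theorem}[Expected hitting time]\label{thm:upper}
Let $G$ be a connected graph with $n$ nodes and degrees at most $d$, and let the reports be $\frac12$-accurate. Algorithm~\ref{alg} reaches any given node $v$ with $\psi(v)^2\ge\Delta$ in expected time at most $Cd^3k^{7/3}Q(n,\Delta)$. In particular, on every instance of $\cI(n,\Delta)$,
\[
\ET\le C\,d^3k^{7/3}\,Q(n,\Delta).
\]
\end{theorem}

\begin{proof}
Give the edges of $G$ the conductances $c_{xy}$, and join a new node $*$ to every node by an edge of conductance $1/n$. Algorithm~\ref{alg} is the walk on this network started at $*$, with the visits to $*$ erased. By~\eqref{eq:basic}, twice the total conductance is at most $3dk+2\le5dk$. For the pair $(*,v)$, the denominator in~\eqref{eq:commute} is at least half the bound of Theorem~\ref{thm:cap}. This proves the first claim. The second follows because a maximizer satisfies $\psi^2\ge\Delta$ by~\eqref{eq:basic}, and $Q$ is increasing in $n$.
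\end{proof}

For $k=2$ and constant $d$ and $\Delta$, the walk is faster still. In Lemma~\ref{lem:flux} we then have $\sigma\ge\lambda_2(1-m/n)$ and $\|h\|_1\ge\sqrt\Delta$. So~\eqref{eq:l1} and~\eqref{eq:lamk} give $m=\Omega(\sqrt n)$, and the hitting time is $O(\sqrt n)$. The assumption $k\ge3$ below is therefore necessary.

\subsection{Hiding a Gadget}

From now on $k\ge3$, $d\ge7$, and $n$ is sufficiently large. The constants $c,C$ depend only on $k$.

Marcus, Spielman and Srivastava~\cite[Theorem 5.5 and its proof]{MSS} show that, starting from $K_{4,4}$, there are $4$-regular Ramanujan graphs $H_p$ on $p=8,16,32,\dots$ nodes such that $H_{2p}$ is a $2$-lift of $H_p$. Their Laplacian gap is at least $4-2\sqrt3>1/2$. Thus a function $a$ on $H_p$ with mean $\bar a$ satisfies
\begin{equation}\label{eq:poincare}
\|a-\bar a\|^2\le2\cE(a).
\end{equation}

Let $N$ be the power of two in $(n/(4k),n/(2k)]$. We form a graph $G^\circ$ from $j$ disjoint copies of $H_N$, called \emph{blocks}, in one of two ways.
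\begin{itemize}
\item \emph{Type I.} Take $j=k-2$, and add no edges.
\item \emph{Type II.} Take $j=k$ and a parameter $\ell\le n^{1/5}$ such that $\ell^2\ge8$ is a power of two. Fix a node $z$ of $H_{\ell^2}$. For each node of $H_N$ lying above $z$, join its copies in the first two blocks.
\end{itemize}
The \emph{host} $G_0=(V_0,E_0)$ is obtained by adding fewer than $k$ pairwise disjoint edges to make $G^\circ$ connected. It has between $n/(4k)$ and $n/2$ nodes, and degrees at most $6$.

Let $L_0$ be its Laplacian, with eigenvalues $\nu_i$ and orthonormal eigenvectors $\chi_i$. Let $\Pi$ be the projection onto the span of $\chi_1,\dots,\chi_j$, and put
\[
\psi_0(x)=\|\Pi\delta_x\|,\qquad\Gamma_\lambda=\sum_{i>j}\frac{\chi_i\chi_i^T}{\nu_i-\lambda}\quad(0\le\lambda\le\tfrac14).
\]
By~\eqref{eq:poincare}, $\nu_{j+1}\ge1/2$. So $\Gamma_\lambda$ is positive semidefinite, $\|\Gamma_\lambda\|\le4$, and $\|\Gamma_\lambda-\Gamma_{\lambda'}\|\le16|\lambda-\lambda'|$.

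\begin{lemma}[Properties of hosts]\label{lem:host}
\leavevmode
\begin{enumerate}
\item[(a)] In type I, $\nu_j\le C/n$. In type II, $\nu_{k-1}\le C/n$ and $\nu_k\asymp\ell^{-2}$.
\item[(b)] $\psi_0(x)\le C/\sqrt n$ for every $x$.
\item[(c)] For every $x$ and every $s\ge C/\sqrt n$, at most $C/s$ nodes $o$ satisfy $|\Gamma_0(o,x)|>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first exhibit the lowest $j$ eigenvectors of $G^\circ$. In type I they are the normalized indicators of the components. In type II there are $k-1$ such indicators, and we need one more vector.

Let $b$ be a unit vector on $H_{\ell^2}$ minimizing $\cE(b)+2b(z)^2$, with minimum $\nu^\circ$. The constant vector shows that $\nu^\circ\le2/\ell^2\le1/4$. By~\eqref{eq:poincare},
\[
\|b\|_\infty\le|b(z)|+2\|b-\bar b\|\le4\sqrt{\nu^\circ}.
\]
Since $\|b\|_\infty\ge1/\ell$, we get $\nu^\circ\asymp\ell^{-2}$ and $\|b\|_\infty\le C/\ell$. Lift $b$ to the first block and $-b$ to the second, and normalize. The result is an eigenvector of $G^\circ$ with eigenvalue $\nu^\circ$ and entries bounded by $C/\sqrt n$. All remaining eigenvalues of $G^\circ$ are at least $1/2$.

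Let $\Pi^\circ$ project onto these $j$ vectors. Unit vectors in its range have entries bounded by $C/\sqrt n$, so the connecting edges add at most $C/n$ to their energy. Courant--Fischer now gives (a).

If $e$ is one of the $j$ vectors and $\lambda\le1/4$ is its eigenvalue in $G^\circ$, then $\|(L_0-\lambda)e\|\le C/\sqrt n$. Hence $\|(I-\Pi)e\|\le C/\sqrt n$. The two projections have equal rank, so $\|\Pi-\Pi^\circ\|=\|(I-\Pi)\Pi^\circ\|\le C/\sqrt n$. This gives (b).

For (c), let $a=\pm\Gamma_0\delta_x$. Then $\|a\|\le2$, and $\|L_0a\|_1=\|\delta_x-\Pi\delta_x\|_1\le C$ by (b). The function $t=\min\{(a-s/2)_+,s/2\}$ is supported on at most $16/s^2\le N/2$ nodes. Applying~\eqref{eq:poincare} in each block gives $\|t\|^2\le4\cE(t)$. Since $t$ is a nondecreasing $1$-Lipschitz function of $a$, we have $\cE(t)\le\langle t,L_0a\rangle\le Cs$. Thus $(s/2)^2\,|\{a>s\}|\le Cs$.
\end{proof}

Now form $G$ by attaching a connected graph, the \emph{gadget}, to the host by a single edge $oo'$ with $o\in V_0$. The symbols $L,\lambda_i,u_i,P,\psi$ refer to $G$, and functions on $V_0$ are extended by zero.

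\begin{lemma}[Coherence on the host]\label{lem:pert}
Suppose that each $u_i$ with $i\le k$ either vanishes on $V_0$, or satisfies $\lambda_i\le\Lambda\le1/4$ and $|u_i(o')-u_i(o)|\le\Phi$. Suppose also that $\|(I-P)\chi_i\|\le\zeta$ for $i\le j$. Then, for $x\in V_0$,
\[
|\psi(x)-\psi_0(x)|\le C\zeta/\sqrt n+C\Phi\big(|\Gamma_0(o,x)|+\Lambda\big).
\]
\end{lemma}

\begin{proof}
Write $P\delta_x=P\Pi\delta_x+P(\delta_x-\Pi\delta_x)$. The norm of the first term differs from $\psi_0(x)$ by at most $\sqrt k\,\zeta\psi_0(x)\le C\zeta/\sqrt n$. The coordinates of the second term are $\langle u_i,\delta_x-\Pi\delta_x\rangle$, and they are zero when $u_i$ vanishes on $V_0$. For any other $i\le k$, the restriction of $u_i$ to $V_0$ satisfies $(L_0-\lambda_i)u_i=(u_i(o')-u_i(o))\delta_o$. So the coordinate equals $(u_i(o')-u_i(o))\Gamma_{\lambda_i}(o,x)$, whose absolute value is at most $\Phi(|\Gamma_0(o,x)|+16\Lambda)$.
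\end{proof}

When $|V|\le n$ we have $\psi\ge n^{-1/2}$. Hence $\psi_0(x)^2$ is an $\epsilon$-accurate report wherever
\begin{equation}\label{eq:accurate}
|\psi(x)-\psi_0(x)|\le\epsilon/(3\sqrt n).
\end{equation}

\begin{lemma}[Hiding]\label{lem:hide}
Fix a host, a set $O\subseteq V_0$ with $|O|\ge cn$, and $s\in[C/\sqrt n,1]$. For each $o\in O$, consider an instance on at most $n$ nodes, obtained by attaching at $o$ a gadget that has exactly $q$ nodes and contains every maximizer. Suppose that its reports agree with fixed functions, independent of $o$, at every host node outside
\[
X_o=\{o\}\cup\{x\in V_0:\ |\Gamma_0(o,x)|>s\}.
\]
Then every algorithm has $\ET\ge cn/(q+1/s)$ on one of these instances. Every crawling algorithm has $\ET\ge csn$ on one of them.
\end{lemma}

\begin{proof}
Choose $o$ uniformly from $O$. Run the algorithm on the host alone, with the fixed reports, telling it that there are $|V_0|+q$ nodes. This reference run is independent of $o$. Couple it with the true run so that they use the same internal randomness, and so that their jumps agree whenever the true jump lands in the host. The runs coincide until a jump lands in the gadget or the reference run sees a node of $X_o$.

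In $t$ steps the reference run sees at most $7t$ nodes. By Lemma~\ref{lem:host}(c), each lies in $X_o$ with probability at most $C/(sn)$. Each jump lands in the gadget with probability at most $Cq/n$. Thus $\mathbb P(T_{hit}\le t)\le Ct(q+1/s)/n$, which gives the first claim. For a crawling algorithm, condition on the initial jump landing in the host. This event has probability at least $1/(4k)$, and the term in $q$ disappears.
\end{proof}

\subsection{Lower Bounds for High Peaks}

The first gadget has integer parameters $\ell\ge1$ and $m$, where $m$ is a power of two and
\begin{equation}\label{eq:params}
A'\ell\le m\le n/8,\qquad m\ell\le n .
\end{equation}
Put $R=A\ell$. Here $A$ is a large absolute integer constant, and $A'$ is large in terms of $A$ and $k$.

Start from a copy of $H_m$, the \emph{core}. Take two copies of a complete binary tree with $m$ leaves, and identify the leaves of both with the nodes of the core in the same way. From each root hang a path of $R$ new nodes, its \emph{tail}. An \emph{arm} consists of the internal nodes of one tree together with its tail. The core and the two arms form the \emph{cluster}. Finally, join a core node to a node $o$ of a type I host by a path of $\ell$ edges, the \emph{stem}. The gadget has at most $4m$ nodes, and $G$ has at most $n$ nodes and degrees at most $7$.

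Pairing two trees so that an eigenvector cancels at their leaves is a known construction~\cite{GS,AGS}. Our task is to place this eigenvector among the first $k$ while controlling all the others.

\begin{lemma}[The two-armed gadget]\label{lem:arms}
There is a $k$-smooth unit vector $f$ on $G$ that vanishes outside the arms and has $f_{\max}^2\ge1/(4A\ell)$. For $x\in V_0$,
\begin{equation}\label{eq:arms}
|\psi(x)-\psi_0(x)|\le\frac{C\ell}{n}+\frac{C}{\ell\sqrt m}\Big(|\Gamma_0(o,x)|+\frac1m\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use two elementary inequalities. On a complete binary tree, let $a_{\rm int}$ and $a_{\rm leaf}$ be the restrictions of $a$ to the internal nodes and the leaves. Comparing each nonroot node with its parent gives $\sqrt2\|a_{\rm int}\|\le\|a_{\rm int}\|+\|a_{\rm leaf}\|+\sqrt{\cE(a)}$, so
\begin{equation}\label{eq:tree}
\|a_{\rm int}\|\le3\big(\|a_{\rm leaf}\|+\sqrt{\cE(a)}\big).
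\end{equation}
On a path of at most $p$ nodes hanging from a node $z$, Cauchy--Schwarz gives
\begin{equation}\label{eq:path}
\textstyle\sum_{x\in{\rm path}}a(x)^2\le2p\,a(z)^2+2p^2\cE(a).
\end{equation}

\emph{The function.} Let $b$ be the ground state of an arm, with Rayleigh quotient $\lambda_*$. By uniqueness, $b$ depends only on the distance from the core. A linear function on the tail shows that $\lambda_*\le3/R^2$, and~\eqref{eq:tree} and~\eqref{eq:path} show that $\lambda_*\ge c/R^2$. Let $f$ equal $b/\sqrt2$ on one arm, $-b/\sqrt2$ on the other, and zero elsewhere. The contributions of the arms cancel at each core node, so $Lf=\lambda_*f$. By~\eqref{eq:tree}, the squared norm of $b$ on the tree is at most $9\lambda_*\le1/2$. The rest lies on the $R$ nodes of the tail, so $f_{\max}^2\ge1/(4R)$.

\emph{Its place in the spectrum.} Delete the stem edge that meets the core. We count the eigenvalues at most $\lambda_*$ in the two resulting components.

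Divide the cluster into layers by distance from the core. Its functions split into three orthogonal invariant subspaces.
\begin{itemize}
\item Functions that are odd under exchange of the arms vanish on the core. Their least eigenvalue is $\lambda_*$, and it is simple.
\item On functions that are constant on each layer, the Laplacian is an irreducible tridiagonal matrix. Removing the row and column of the core leaves a matrix with least eigenvalue $\lambda_*$. By strict interlacing, only one eigenvalue in this subspace is at most $\lambda_*$.
\item Even functions that sum to zero on each layer vanish on the tails. By~\eqref{eq:poincare} and~\eqref{eq:tree}, their Rayleigh quotients are at least an absolute constant, which exceeds $\lambda_*$ for large $A$.
\end{itemize}
So the cluster contributes two eigenvalues. In the other component,~\eqref{eq:poincare} and~\eqref{eq:path} show that a function with mean zero on each block satisfies $\|a\|^2\le8\ell^2\cE(a)$. Since $1/(8\ell^2)>3/R^2$, this component contributes at most $j=k-2$ eigenvalues. Restoring the edge, we conclude that $\lambda_{k+1}>\lambda_*$.

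Functions that are constant on each block and on the cluster, and linear along the stem, form a space of dimension $k-1$. They show that
\[
\lambda_{k-1}\le C/n+C/(m\ell)\le C/(m\ell),
\]
which is less than $\lambda_*$ by the choice of $A'$. Hence $\lambda_k=\lambda_*$ is simple and $u_k=\pm f$.

\emph{The coherence.} Let $i<k$. One of the $\ell$ increments of $u_i$ along the stem has absolute value at most $\sqrt{\lambda_i/\ell}$. By the eigenvalue equation, any two of them differ by at most $\lambda_i\sqrt\ell$. Since $m\ge\ell$,
\[
|u_i(o')-u_i(o)|\le\sqrt{\lambda_i/\ell}+\lambda_i\sqrt\ell\le C/(\ell\sqrt m).
\]
For $i\le j$, the energy of $\chi_i$ in $G$ is $\nu_i+\chi_i(o)^2\le C/n$. Therefore $\|(I-P)\chi_i\|^2\le C/(n\lambda_*)\le C\ell^2/n$. Lemma~\ref{lem:pert} now gives~\eqref{eq:arms}.
\end{proof}

Set $\Delta_0=1/(4A)$.

\begin{theorem}[Lower bound for high peaks]\label{thm:high}
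Let $k\ge3$ and $d\ge7$, and let $n$ be large in terms of $k$. Suppose $n^{-1/5}\le\Delta\le\Delta_0$ and $n^{-1/5}\le\epsilon\le1/2$. For every algorithm there is an instance in $\cI(n,\Delta)$, with exact function values and $\epsilon$-accurate coherence reports, on which
\[
\ET\ge c\,(\epsilon n/\Delta)^{2/3}.
\]
\end{theorem}

\begin{proof}
Take $\ell=\lfloor\Delta_0/\Delta\rfloor$. Let $m$ be the least power of two above $A''(n/(\epsilon\ell)^2)^{1/3}$, where $A''\ge A'$ is large in terms of $k$. Since $\ell\le n^{1/5}$, we have $A'\ell\le m\le Cn^{7/15}$, so~\eqref{eq:params} holds. Lemma~\ref{lem:arms} gives an instance in $\cI(n,\Delta)$ for every $o\in V_0$.

Wherever $|\Gamma_0(o,x)|\le1/m$, the right side of~\eqref{eq:arms} is at most $Cn^{-4/5}+C/(\ell m^{3/2})$, which implies~\eqref{eq:accurate}. Report $\psi_0^2$ at these nodes and $\psi^2$ elsewhere. Report $f$ exactly, noting that it is zero on the host. Lemma~\ref{lem:hide}, with $s=1/m$ and $q\le4m$, gives $\ET\ge cn/m\ge c(\epsilon n/\Delta)^{2/3}$.
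\end{proof}

\begin{theorem}[Jumps and coherence are both needed]\label{thm:both}
Let $k\ge3$, $d\ge7$ and $\Delta\le\Delta_0$, and let $n$ be large in terms of $k$. Even with exact function values, the following hold in the worst case over $\cI(n,\Delta)$.
\begin{enumerate}
\item[(a)] Every algorithm that receives no coherence reports has $\ET\ge cn$.
\item[(b)] For $n^{-1/5}\le\epsilon\le1/2$, every crawling algorithm with $\epsilon$-accurate coherence reports has $\ET\ge c\epsilon n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell=1$. For (a), let $m$ be a constant and apply Lemma~\ref{lem:hide} with $s=1$. For (b), let $m$ be the power of two in $(n/16,n/8]$. Then~\eqref{eq:arms} implies~\eqref{eq:accurate} wherever $|\Gamma_0(o,x)|\le c\epsilon$. Apply the second claim of Lemma~\ref{lem:hide} with $s=c\epsilon$.
\end{proof}

\subsection{Lower Bound for Low Peaks}

The first gadget cannot give more than $n^{4/5}$, because its tails become easy to hit when they are long. For smaller $\Delta$ we use resonance. A hanging path with about $\ell$ nodes, tuned closely to an eigenvalue of the host, amplifies the host's eigenvector by a factor of order $\ell^2$. It visibly disturbs only $O(\ell)$ host nodes. Changing the length of the path is too coarse a way to tune it, so we also slide one extra leaf along it.

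\begin{theorem}[Lower bound for low peaks]\label{thm:low}
Let $k\ge3$, $d\ge7$ and $0<\epsilon\le1/2$. There are $c_1,c_2>0$, depending only on $k$ and $\epsilon$, such that the following holds for large $n$ and $1/n\le\Delta\le c_1n^{-1/5}$. For every algorithm there is an instance in $\cI(n,\Delta)$, with $\epsilon$-accurate reports, on which
\[
\ET\ge c_2\,(n^3/\Delta)^{1/4}.
\]
\end{theorem}

\begin{proof}
Use a type II host, with $\ell$ between $K_1(\Delta n)^{1/4}$ and twice this number. By choosing $K_1$ large and then $c_1$ small, we may assume that $1/\ell$ and $\ell^5/n$ are as small as we wish in terms of $k$ and $\epsilon$. Write $\chi=\chi_k$ and $\nu=\nu_k=2-2\cos\theta$, where $\theta\asymp1/\ell$. The unit vector $\chi$ is bounded by $C/\sqrt n$. After a change of sign if needed, at least $cn$ nodes $o$ therefore have $\chi(o)\ge c/\sqrt n$. Fix one of them. In this proof, the constants in $O(\cdot)$ are absolute.

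\emph{Tuning the gadget.} Attach a path $p_0,\dots,p_{R-1}$ to $p_R=o$, and attach an extra leaf to $p_t$, where $0\le t<R$. For $\lambda=2-2\cos\omega$, define
\[
y_i=\cos\big((i+\tfrac12)\omega\big)-\frac{\lambda}{1-\lambda}\cos\big((t+\tfrac12)\omega\big)\frac{\sin((i-t)_+\omega)}{\sin\omega}\qquad(0\le i\le R).
\]
Let $y$ take the value $y_i$ at $p_i$, and $y_t/(1-\lambda)$ at the extra leaf. Substitution shows that $Ly=\lambda y$ at every gadget node.

Let $K$ be a large absolute constant, and put $\xi=\Gamma_\nu(o,o)+K\theta$, so that $K\theta\le\xi\le5$. Take $R=\lfloor\pi/(2\theta)-\frac12-\xi\rfloor$. As $t$ goes from $0$ to $R-1$, the value $\cos^2(t\theta)$ falls from $1$ to $O(\theta^2)$ in steps of at most $\theta$. We may therefore choose $t$ with
\[
\frac{\pi}{2\theta}-R-\frac12-\cos^2(t\theta)=\xi+O(\theta).
\]
For $\lambda$ in $J=[\nu-\theta^4,\nu)$ we have $0\le\theta-\omega=O(\theta^3)$ and $R\omega=\pi/2+O(\theta)$. Uniformly on $J$, it follows that
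\begin{align*}
y_R&=\theta\Big(\frac{\pi}{2\theta}-R-\frac12\Big)-\theta\cos^2(t\theta)+O(\theta^2)=\theta\xi+O(\theta^2),\\
y_{R-1}-y_R&=2\sin(R\omega)\sin(\omega/2)+O(\theta^2)=\theta+O(\theta^2).
\end{align*}
These error terms do not depend on $K$. Thus
\begin{equation}\label{eq:gadgetside}
\frac{y_R}{y_{R-1}-y_R}=\Gamma_\nu(o,o)+K\theta+O(\theta).
\end{equation}
For large $K$ we have $y_R>0$. Since $(R+\frac12)\omega\le\pi/2$, the sequence $y_i$ is decreasing, so $y$ is positive.

\emph{The eigenvector.} For $\lambda\in J$, expand the resolvent of the host in its eigenvectors. By Lemma~\ref{lem:host}, the terms with $i<k$ contribute at most $C/(n\theta^2)\le\theta$ in absolute value to the entry $(o,o)$. Hence
\begin{equation}\label{eq:hostside}
(L_0-\lambda)^{-1}(o,o)=\frac{\chi(o)^2}{\nu-\lambda}+\Gamma_\nu(o,o)+O(\theta).
\end{equation}
The first term on the right is at most $C/(n\theta^4)<\theta$ at the left end of $J$, and it tends to infinity at the right end. For large $K$, the intermediate value theorem gives a $\lambda\in J$ at which the left sides of~\eqref{eq:gadgetside} and~\eqref{eq:hostside} are equal. At this point $\theta\le\chi(o)^2/(\nu-\lambda)\le2K\theta$, so
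\[
\phi:=\frac{\nu-\lambda}{\chi(o)}\asymp\frac{\ell}{\sqrt n}.
\]
Define $f=\phi(L_0-\lambda)^{-1}\delta_o$ on the host, and $f=\phi y/(y_{R-1}-y_R)$ on the gadget. The two formulas agree at $o$, and $f(p_{R-1})-f(o)=\phi$. Therefore $Lf=\lambda f$ on all of $G$. On the host,
\begin{equation}\label{eq:expand}
f=\chi+\sum_{i<k}\frac{\phi\,\chi_i(o)}{\nu_i-\lambda}\,\chi_i+\phi\,\Gamma_\lambda\delta_o ,
\end{equation}
and the coefficients in the sum have absolute value at most $C\ell^3/n$.

In particular, $|f|\le C\ell/\sqrt n$ on the host. On the gadget, $0<f\le C\ell^2/\sqrt n$ and $f(p_0)\ge c\ell^2/\sqrt n$. So every maximizer lies in the gadget. These bounds and~\eqref{eq:expand} also give $\|f-\chi\|^2\le C\ell^5/n$ and $\langle f,\chi\rangle=1$. Hence $1\le\|f\|\le2$, and
\[
f_{\max}^2/\|f\|^2\ge c\ell^4/n\ge cK_1^4\Delta\ge\Delta .
\]

\emph{Its place in the spectrum.} Extending $\chi_1,\dots,\chi_{k-1}$ to the gadget by their values at $o$ shows that $\lambda_{k-1}\le\nu_{k-1}\le C/n<\lambda$. Let $h$ be the ground state of the gadget, with Rayleigh quotient $\mu$. Pairing it with the equation for $y$ gives $(\mu-\lambda)\langle h,y\rangle=h(p_{R-1})y_R>0$, so $\mu>\lambda$.

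Consider the functions that vanish at $o$ and whose restrictions to the host are orthogonal to $\chi_1,\dots,\chi_{k-1}$. They form a space of codimension at most $k$. Their energy splits into a host part and a gadget part, so their Rayleigh quotients are at least $\min\{\nu,\mu\}>\lambda$. Thus $\lambda_{k+1}>\lambda$. It follows that $u_k=\pm f/\|f\|$, and $(G,f)\in\cI(n,\Delta)$.

\emph{The reports.} For $i<k$ we have $|u_i(o')-u_i(o)|\le\sqrt{\lambda_i}\le C/\sqrt n$. For $i=k$ this difference is at most $\phi$. For $i<k$ we also have $\|(I-P)\chi_i\|^2\le(\nu_i+\chi_i(o)^2)/\lambda\le C\ell^2/n$, while $\|(I-P)\chi\|^2\le\|f-\chi\|^2\le C\ell^5/n$. Lemma~\ref{lem:pert}, with $\Lambda=\nu$, and~\eqref{eq:expand} now give, for $x\in V_0$,
\[
|\psi(x)-\psi_0(x)|+|f(x)-\chi(x)|\le\frac{C}{\sqrt n}\Big(\sqrt{\ell^5/n}+\frac1\ell+\ell\,|\Gamma_0(o,x)|\Big).
\]
The right side is at most $\epsilon/(3\sqrt n)$ wherever $|\Gamma_0(o,x)|\le s:=c\epsilon/\ell$. Report $\psi_0^2$ and $\chi$ at these nodes, and exact values elsewhere.

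Since $\xi\in[0,5]$, the length $R$ takes at most six values as $o$ varies. Let $O$ consist of the admissible nodes $o$ with the most common value. Lemma~\ref{lem:hide}, with $q=R+1\le C\ell$, gives $\ET\ge c\epsilon n/\ell\ge c_2(n^3/\Delta)^{1/4}$.
\end{proof}

\subsection{The Optimal Hitting Time}

\begin{theorem}[Minimax hitting time]\label{thm:main}
Fix $k\ge3$, $d\ge7$ and $0<\epsilon\le1/2$. For large $n$ and all $1/n\le\Delta\le\Delta_0$,
\[
\inf_{\rm algorithms}\ \sup\ \ET=\Theta\big(Q(n,\Delta)\big),
\]
where the supremum is over instances in $\cI(n,\Delta)$ and $\epsilon$-accurate reports. The implied constants depend only on $k$, $d$ and $\epsilon$. For crawling algorithms, and for algorithms without coherence reports, the same quantity is $\Theta(n)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Theorems~\ref{thm:high} and~\ref{thm:low} give the lower bound unless $c_1n^{-1/5}<\Delta<n^{-1/5}$. In that range $Q=\Theta(n^{4/5})$ and $\cI(n,\Delta)\supseteq\cI(n,n^{-1/5})$, so Theorem~\ref{thm:high} applies again. The last statement follows from Theorem~\ref{thm:both}, since exhaustive crawling takes at most $n$ steps.
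\end{proof}

\section{Discussion}
\label{SecDiscussion}

For bounded degree, fixed $k\ge3$ and fixed accuracy, we have found the optimal worst-case cost of reaching the maximum of a $k$-smooth function, up to constant factors. A wider field of view does not change the answer. A step that reveals a ball of radius $r$ can be simulated by $O(d^r)$ crawls, so every lower bound above keeps its order for constant $r$.

Our lower bounds for algorithms that see the coherence rely on finite accuracy. Theorem~\ref{thm:high} allows exact function values and inverse-polynomial errors in the coherence, while Theorem~\ref{thm:low} perturbs both reports. We do not know the optimal cost when the coherence is given as an exact real number, which may encode distant parts of the graph.

The hard functions take both signs. Adding a constant to the function of Lemma~\ref{lem:arms} makes it positive without changing its smoothness, its maximizers or the difficulty of finding them, but it lowers $\Delta_f$. Theorems~\ref{thm:high} and~\ref{thm:both} therefore hold for positive functions whose maximizer has $\psi^2\ge\Delta$, and this is the only hypothesis that Theorem~\ref{thm:upper} uses. We have not determined the optimal cost under the stronger promise that $f$ is positive and $\Delta_f\ge\Delta$.

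Finally, we have not optimized the factor $d^3k^{7/3}$ in Theorem~\ref{thm:upper}. Finding the correct dependence on $k$ would show how wide the band can be before the coherence stops being useful.

\end{document}
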